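# A short proof of a 1.51-approximation for metric facility location with linear penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Du, Xiu and Xu gave LP-rounding algorithms with ratio 1.5148 for the metric *facility location problem with linear penalty* (FLPLP) and ratio 2 for the metric *facility location problem with submodular penalty* (FLPSP). We give a short, self-contained proof of their main theorem, the one for the FLPLP, with expected cost at most 1.51 times the LP optimum. Our algorithm opens facilities independently at random and then finishes with the iterative rounding of Byrka, Guo, Hu, Li, Wan and Wang. The analysis consists of one induction and the convexity of $\sinh$ on $[0,\infty)$. It needs no clustering, random scaling factor, factor-revealing program or numerical maximization. Combined with a random threshold, the same rounding gives expected ratio 1.77 for the FLPSP with a nondecreasing penalty function given by a value oracle.

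**Keywords:** Approximation algorithm · Facility location with penalties · Iterative rounding · Submodular function

**Mathematics Subject Classification:** Primary 68W25; Secondary 90C27

## 1 Introduction

The metric *facility location problem* (FLP) has been studied intensively since Shmoys et al. [20] approximated it within a constant factor. Byrka and Aardal [1] reached 1.5 and Li [16] reached 1.488, in both cases by combining the clustered rounding of Chudak and Shmoys [8] with the greedy JMS algorithm [15]. In 2026, Byrka et al. [4] introduced an iterative rounding that preserves the expected opening cost and at most doubles the expected connection cost. OpenAI [19] refined it for $k$-median. Building on this refinement, Hajiaghayi et al. [13] attained for the FLP the hardness threshold $1.463\ldots$ of Guha and Khuller [12].

We consider two versions of the FLP in which clients may be rejected. An instance has facilities $\mathcal F$ with opening costs $f_i\ge0$, clients $\mathcal D$, and connection costs $c_{ij}\ge 0$ that are *metric*:
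$$c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}\qquad (i,i'\in\mathcal F,\ j,j'\in\mathcal D).$$
A solution opens some facilities, rejects a set $R$ of clients, and connects every other client to an open facility. It pays its opening costs, its connection costs and a penalty $P(R)$. In the FLPLP, $P(R)=\sum_{j\in R}p_j$ with $p_j\geq 0$. In the FLPSP, $P$ is a nondecreasing submodular function with $P(\emptyset)=0$, given by a value oracle.

For the FLPLP, Charikar et al. [7] obtained ratio 3, and Xu and Xu [21] obtained 1.853. The main theorem of Li, Du, Xiu and Xu [17, Theorem 4.4] gives a solution of expected cost at most 1.5148 times the LP optimum. Byrka and Lewandowski [5] later obtained 1.488. For the FLPSP, Hayrapetyan et al. [14] gave the first constant ratio, and [17, Theorem 3.3] gives ratio 2.

The known proofs of a ratio as small as 1.5148 are involved. The one in [17] imports a per-client estimate from [16], which rests on the cluster analysis of [1]. It then draws a scaling factor from a tuned distribution and numerically maximizes a three-piece function. Byrka, Li and Rybicki [6] explain such distributions through an auxiliary LP, but keep the underlying rounding. The proof in [5] uses this rounding together with a factor-revealing program for JMS. The threshold results [13, 19] are stated without penalties, and need distance-dependent deletions, a parametrized potential and a separate comparison theorem.

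The simpler known methods fall short of 1.5148 even without penalties. A fixed scaling factor gives 1.575 [2]. Cost scaling and greedy augmentation give 1.52 when applied to JMS [18], and about 1.567 when applied to the guarantee of [4].

Our contributions are the following.

(i) We round any fractional solution of the FLPLP so that, in expectation, the opening cost grows by a factor of at most $\gamma+e^{-\gamma}$ and the cost of each client by a factor of at most $2-(1-e^{-\gamma})^2$. Here $\gamma\ge0$ is any constant. The choice $\gamma=1.21$ gives ratio 1.51 against the LP, which implies the guarantee of [17, Theorem 4.4]. This does not improve the ratio of [5]; the contribution is the proof.

(ii) We deduce expected ratio 1.77 against the LP for the FLPSP. We are not aware of an earlier ratio below 2.

The new idea is to sample facilities independently *before* the iterative rounding, and to let the sample delete fractional facilities by the same rule as that rounding. Only an $e^{-\gamma}$ fraction of the opening cost then remains to be rounded, in expectation. The sample can be bad for a client in two ways: it may open only distant facilities of that client, or it may delete some of them and open none. The bounds for these two events add up to one convex function, which we compare with its chord.

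The other ingredients come from earlier work. Step 3 of Algorithm 2.1, the inequality in Lemma 2.3 and the potential in Lemma 2.4 are those of Byrka et al. [4] (see also [3]). We adapt them to penalties and prove them in full. Independent opening is used in [8], and random augmentation *after* rounding is used in [13]. Treating rejection as one more facility is implicit in [17]. Our integration over cost thresholds corresponds to the step functions of [16].

Section 2 treats the FLPLP, and Section 3 treats the FLPSP. Throughout, $n_f=|\mathcal F|$, $n_c=|\mathcal D|\geq 1$ and $a^+=\max\{a,0\}$. The total length of a finite union of intervals $J$ is denoted by $|J|$. As in [17], algorithms may sample from continuous distributions.

## 2 A simple 1.51-approximation algorithm for the FLPLP

### 2.1 The rounding algorithm

The LP relaxation of the FLPLP is

$$
\begin{aligned}
\min\quad&\sum_{i\in\mathcal F}f_iy_i+\sum_{i\in\mathcal F}\sum_{j\in\mathcal D}c_{ij}x_{ij}+\sum_{j\in\mathcal D}p_jz_j\\
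\text{s.t.}\quad&\sum_{i\in\mathcal F}x_{ij}+z_j=1,\qquad \forall j\in\mathcal D,\\
&0\le x_{ij}\le y_i\le1,\quad z_j\ge0,\qquad\forall i\in\mathcal F,\ j\in\mathcal D.
\end{aligned}\tag{2.1}
$$

Writing "$\ge1$" in the first constraint and omitting $y_i\le1$ gives the same optimum, since all costs are nonnegative.

Let $(x,y,z)$ be feasible. We represent rejection by a *dummy facility* $0\notin\mathcal F$ with
$$f_0=0,\qquad y_0=1,\qquad c_{0j}=p_j,\qquad x_{0j}=z_j.$$
No metric inequality is assumed for the dummy. Give each $i\in\mathcal F\cup\{0\}$ an interval $I_i$ of length $y_i$, with these intervals pairwise disjoint. Let $\Omega$ be their union, and call $i$ the *owner* of the points of $I_i$.

For $i,k\in\mathcal F$, put $d(i,k)=\max_{j\in\mathcal D}|c_{ij}-c_{kj}|$. This definition and the metric inequality give
$$c_{kj}-c_{ij}\le d(i,k)\le c_{ij}+c_{kj},\qquad\forall j\in\mathcal D.\tag{2.2}$$

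The algorithm maintains a set $L\subseteq\mathcal F$ of *live* facilities. For $i\in L$, list the members of $L$ by nondecreasing $d(i,\cdot)$, with $i$ first and other ties broken by index, and append the dummy. Traverse their intervals in this order, and let the *ball* $B_i\subseteq\Omega$ be the first unit of length traversed. Since $y_0=1$ and $y_i\le1$,
$$|B_i|=1\qquad\text{and}\qquad I_i\subseteq B_i.$$

A *Poisson sample of rate $\gamma$* is a set $X$ of independent uniform points of $\Omega$ whose number is Poisson distributed with mean $\gamma|\Omega|$. The analysis uses only the property
$$\Pr[X\cap J=\emptyset]=e^{-\gamma|J|}\qquad(J\subseteq\Omega).\tag{2.3}$$

**Algorithm 2.1** (input: a feasible solution of (2.1) and a constant $\gamma\ge0$)

STEP 1. Open the dummy, set $L:=\mathcal F$, and compute the balls.

STEP 2. Draw a Poisson sample $X$ of rate $\gamma$. Open the owners of its points, and delete from $L$ every $i$ with $X\cap B_i\ne\emptyset$.

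STEP 3. While $L\ne\emptyset$, recompute the balls and draw one uniform point $u$ of $U:=\bigcup_{i\in L}B_i$. Open its owner, and delete from $L$ every $i$ with $u\in B_i$.

STEP 4. Assign each client to its cheapest open facility, and reject the clients assigned to the dummy.

Each iteration of Step 3 deletes a facility, so there are at most $n_f$ iterations. The intervals and balls cut $\Omega$ into at most $2n_f+1$ pieces, and it only matters which pieces are hit. Thus Step 2 amounts to one independent coin of bias $1-e^{-\gamma|J|}$ for each piece $J$, and the running time is polynomial.

### 2.2 Analysis

We begin with the opening cost.

**Lemma 2.2** *Each $i\in\mathcal F$ is opened with probability at most $(\gamma+e^{-\gamma})y_i$.*

**Proof:** Step 2 opens $i$ with probability $1-e^{-\gamma y_i}\le\gamma y_i$, and leaves it live with probability $e^{-\gamma}$. Step 3 can open $i$ only in the iteration that deletes it. Given the past, and given that the current iteration deletes $i$, the point $u$ is uniform in $B_i$. So it lies in $I_i$ with probability $y_i$. □

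Now fix a client $j$, and write $c_i=c_{ij}$ and $x_i=x_{ij}$. Put $c(u)=c_i$ for $u\in I_i$. For each $i\in\mathcal F\cup\{0\}$, fix a subinterval $A_i\subseteq I_i$ of length $x_i$, and let $A$ be the union of these subintervals. Then $|A|=1$, and the fractional cost of the client is
$$Q:=\sum_{i\in\mathcal F}c_{ij}x_{ij}+p_jz_j=\int_Ac(v)\,dv.$$
At any moment, let $b$ be the least $c_i$ over the open facilities. It starts at $c_0$ and never increases. Its final value $Z$ is what the client pays.

The next lemma is the only place where the analysis uses the metric.

**Lemma 2.3** *Let $i\in L$ and $u\in B_i$, and let $v\notin B_i$ be a point whose owner is in $L\cup\{0\}$. Then*
$$\min\{c_0,c(u)\}\le2c_i+c(v).$$

**Proof:** Let $k$ own $u$ and let $l$ own $v$. If $l=0$, then $c(v)=c_0$ and we are done. Otherwise $k\neq0$ too, because $k$ comes no later than $l$ in the list of $i$. By (2.2),
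$$c_k\le c_i+d(i,k)\le c_i+d(i,l)\le2c_i+c_l.\qquad\square$$

We next bound the cost of finishing with Step 3.

**Lemma 2.4** *Suppose that Step 3 is run from a state with live set $L$ and current value $b$. Let $m=\sum_{i\in L}x_i$ and $V=\sum_{i\in L}x_ic_i$. Then*
$$\mathbb E[Z]\le\Phi:=2V+(1-m)b.$$

**Proof:** We use induction on the number of live facilities. If $L=\emptyset$, then $Z=b=\Phi$. Otherwise let $S=\bigcup_{i\in L}A_i\subseteq U$, so that $|S|=m\le 1$ and $\int_Sc=V$. Let $u$ be the next point drawn, and put $b_u=\min\{b,c(u)\}$.

If $u\in S$, we use $Z\le c(u)$. If $u\notin S$, the induction hypothesis and $b_u\le b$ give
$$\mathbb E[Z\mid u]\le\Phi+\sum_{i\in L:\,u\in B_i}x_i(b_u-2c_i).$$
Put $M_i=\max_{u\in B_i}(b_u-2c_i)$. Integrating over $u\in U$, we get
$$|U|\,(\mathbb E[Z]-\Phi)\le V-m\Phi+\sum_{i\in L}x_i\,|B_i\setminus S|\,M_i.\tag{2.4}$$

Since $|B_i|=1$, we have $|B_i\setminus S|=(1-m)+|S\setminus B_i|$. Clearly $M_i\le b-2c_i$, and Lemma 2.3 gives $M_i\le c(v)$ for all $v\in S\setminus B_i$. Hence
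$$|B_i\setminus S|\,M_i\le(1-m)(b-2c_i)+V.$$
The right side of (2.4) is therefore at most
$$V-m\Phi+(1-m)(mb-2V)+mV=-(1-m)V\le0.\qquad\square$$

It remains to average over the sample.

**Lemma 2.5** *Algorithm 2.1 satisfies $\mathbb E[Z]\le(1+2e^{-\gamma}-e^{-2\gamma})\,Q$.*

**Proof:** In this proof the $B_i$ are the balls of Step 1, while $b$, $L$ and $\Phi$ refer to the end of Step 2. Let $H$ be the event that $X$ meets $A$. For $i\in\mathcal F$, let $K_i$ be the event that $X$ misses $A$ but meets $B_i$.

If $H$ occurs, we use $Z\le b$. Otherwise, which has probability $e^{-\gamma}$, we use Lemma 2.4. Since $b\le c_0$,
$$\Phi=2\sum_{i\in L}x_ic_i+x_0b+\sum_{i\in\mathcal F\setminus L}x_ib\ \le\ 2Q+\sum_{i\in\mathcal F\setminus L}x_i(b-2c_i)^+.$$
Writing expectations as integrals of tail probabilities, we obtain
$$\mathbb E[Z]\le2e^{-\gamma}Q+\int_0^\infty\Big(\Pr[H,\ b>t]+\sum_{i\in\mathcal F}x_i\Pr[K_i,\ b-2c_i>t]\Big)\,dt.\tag{2.5}$$

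Fix $t\geq 0$, and let $q=q(t)=|\{v\in A:c(v)>t\}|$. If $H$ occurs and $b>t$, then $X$ meets $A$ but misses its subset $\{v\in A:c(v)\le t\}$, which has length $1-q$. By (2.3),
$$\Pr[H,\ b>t]\le e^{-\gamma(1-q)}-e^{-\gamma}.\tag{2.6}$$

We claim that also
$$\Pr[K_i,\ b-2c_i>t]\le e^{-\gamma}-e^{-\gamma(1+q)}.\tag{2.7}$$
This is trivial if the event is impossible. Otherwise take an outcome in it, and a point $u\in X\cap B_i$. Since $b\le\min\{c_0,c(u)\}$, Lemma 2.3 with live set $\mathcal F$ gives $c(v)\ge b-2c_i>t$ for all $v\in A\setminus B_i$. So the nonrandom set $A\cup B_i$ has length at most $1+q$. As $\Pr[K_i]=e^{-\gamma}-e^{-\gamma|A\cup B_i|}$, the claim follows.

By (2.6), (2.7) and $\sum_{i\in\mathcal F}x_i\le1$, the integrand in (2.5) is at most
$$e^{-\gamma(1-q)}-e^{-\gamma(1+q)}=2e^{-\gamma}\sinh(\gamma q)\le(1-e^{-2\gamma})\,q.$$
The last inequality holds on $[0,1]$ because its left side is convex there and equality holds at $q=0$ and $q=1$. Finally, $\int_0^\infty q(t)\,dt=Q$. □

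We can now prove the main theorem.

**Theorem 2.6** *Let a feasible solution of (2.1) have opening, connection and penalty costs $F^*$, $C^*$ and $P^*$. For every $\gamma\ge0$, Algorithm 2.1 returns a solution of expected cost at most*
$$\lambda_fF^*+\lambda_c(C^*+P^*),\qquad\text{where}\quad\lambda_f=\gamma+e^{-\gamma},\quad\lambda_c=2-(1-e^{-\gamma})^2.$$
*For $\gamma=1.21$, both factors are less than $1.51$. Applied to an optimal solution of (2.1), the algorithm is then a randomized $1.51$-approximation algorithm for the metric FLPLP.*

**Proof:** Sum Lemma 2.2 over the facilities with weights $f_i$, and sum Lemma 2.5 over the clients. For $\gamma=1.21$ we have $e^{-\gamma}<0.3$. Hence $\lambda_f<1.21+0.3=1.51$ and $\lambda_c<2-0.7^2=1.51$. □

**Remark 2.7** The same bounds hold for the classical FLP. Set $z=0$ and choose $p_j>\max_{i\in\mathcal F}c_{ij}$. Then $\sum_{i\in\mathcal F}y_i\ge1$, so no ball meets $I_0$ while $L=\mathcal F$. The first deletion therefore comes with the opening of a facility of $\mathcal F$, and no client is rejected.

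## 3 A 1.77-approximation algorithm for the FLPSP

We use the relaxation of Hayrapetyan et al. [14]:

$$
\begin{aligned}
\min\quad&\sum_{i\in\mathcal F}f_iy_i+\sum_{i\in\mathcal F}\sum_{j\in\mathcal D}c_{ij}x_{ij}+\sum_{S\subseteq\mathcal D}P(S)w_S\\
\text{s.t.}\quad&\sum_{i\in\mathcal F}x_{ij}+\sum_{S\ni j}w_S\ge1,\qquad\forall j\in\mathcal D,\\
&0\le x_{ij}\le y_i,\quad w_S\ge0,\qquad\forall i\in\mathcal F,\ j\in\mathcal D,\ S\subseteq\mathcal D.
\end{aligned}\tag{3.1}
$$

The only exponentially large family of constraints in its dual is $\sum_{j\in S}\alpha_j\le P(S)$ for $S\subseteq\mathcal D$. These can be separated by minimizing a submodular function, which takes polynomial time with a value oracle. The ellipsoid method therefore finds an optimal solution of (3.1), with polynomial support, in polynomial time [11].

We reject clients by a random threshold, as Geunes et al. [10] and Li et al. [17] do. In [17, Section 2.1], all assignments are then scaled up by one common factor. We normalize each client separately, so that the expected fractional connection cost does not grow.

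Fix $\gamma\ge0$, let $\lambda_f$ and $\lambda_c$ be as in Theorem 2.6, and put $\delta=1-e^{-1/\lambda_f}\in(0,1)$.

**Algorithm 3.1**

STEP 1. Compute an optimal solution $(x,y,w)$ of (3.1). Decreasing $x$ if necessary, assume that $z_j:=1-\sum_{i\in\mathcal F}x_{ij}\ge0$ for every $j$.

STEP 2. Draw $\beta$ uniformly from $[0,\delta)$, and reject $R:=\{j:z_j>\beta\}$. Stop if $R=\mathcal D$.

STEP 3. Put $y'_i:=\min\{1,y_i/(1-\beta)\}$, and put $x'_{ij}:=x_{ij}/(1-z_j)$ for $j\notin R$. Serve $\mathcal D\setminus R$ by rounding $(x',y')$ with Algorithm 2.1, as in Remark 2.7.

For $j\notin R$ we have $1-z_j\ge1-\beta>0$. Hence $\sum_ix'_{ij}=1$ and $x'_{ij}\le y'_i$, so Step 3 is well defined.

Let $F^*$, $C^*$ and $P^*$ be the three terms of the objective (3.1) at $(x,y,w)$. Let $F'$ and $C'$ be the opening and connection costs of $(x',y')$, both taken to be zero if $R=\mathcal D$.

**Lemma 3.2**

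(1) $\mathbb E[F']\le F^*/(\lambda_f\delta)$;

(2) $\mathbb E[C']\le C^*$;

(3) $\mathbb E[P(R)]\le P^*/\delta$.

**Proof:** Part (1) follows from
$$\mathbb E\Big[\frac1{1-\beta}\Big]=\frac1\delta\ln\frac1{1-\delta}=\frac1{\lambda_f\delta}.$$

For (2), client $j$ is kept with probability $(1-z_j/\delta)^+\le1-z_j$. If it is kept, its fractional connection cost is divided by $1-z_j$.

For (3), we use Edmonds' greedy vector [9], as is done in [17]. Number the clients so that $z_1\ge\dots\ge z_{n_c}$, and put
$$\pi_j=P(\{1,\dots,j\})-P(\{1,\dots,j-1\})\ge0.$$
For $j\in S$, submodularity gives
$$\pi_j\le P(S\cap\{1,\dots,j\})-P(S\cap\{1,\dots,j-1\}).$$
Summing over $j\in S$ yields $\sum_{j\in S}\pi_j\le P(S)$. Equality holds when $S$ is an initial segment, and $R$ is always an initial segment. Since $z_j\le\sum_{S\ni j}w_S$,
$$\mathbb E[P(R)]=\sum_j\pi_j\Pr[\beta<z_j]\le\frac1\delta\sum_j\pi_jz_j\le\frac1\delta\sum_Sw_S\sum_{j\in S}\pi_j\le\frac{P^*}\delta.\qquad\square$$

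**Theorem 3.3** *For the metric FLPSP with a nondecreasing penalty function given by a value oracle, Algorithm 3.1 returns a solution of expected cost at most*
$$\big(1-e^{-1/\lambda_f}\big)^{-1}(F^*+P^*)+\lambda_cC^*.$$
*For $\gamma=\ln2$, it is a randomized $1.77$-approximation algorithm.*

**Proof:** Given $\beta$, Theorem 2.6 and Remark 2.7 bound the expected cost by $\lambda_fF'+\lambda_cC'+P(R)$. Lemma 3.2 now gives the first claim. For $\gamma=\ln2$ we have $\lambda_c=7/4$ and $\lambda_f=\ln2+1/2<6/5$. Since $e^{5/6}>2.3$,
$$\big(1-e^{-1/\lambda_f}\big)^{-1}<\frac{2.3}{1.3}<1.77.\qquad\square$$

The choice $\gamma=0$, for which the sample is empty, already gives the ratio $\max\{e/(e-1),2\}=2$ of [17, Theorem 3.3] in expectation.
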